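# Limits of adaptive regularization: which margin losses give AROW a mistake bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which margin losses and tradeoff parameters give the full-covariance AROW classifier a mistake bound on bounded, adversarially ordered data whose labels are fitted exactly by a linear function. For the standard hinge loss and any parameters, we construct such a sequence in two dimensions on which AROW errs on all but finitely many rounds. The bound known for the squared hinge loss therefore has no hinge analogue, which answers an open problem of Crammer, Kulesza and Dredze. In general, a convex margin loss $\varphi$ with loss weight $\lambda_1$ and confidence weight $\lambda_2$ has a mistake bound on such data if and only if $\lambda_1\varphi'(\delta)\ge\lambda_2\delta$ for all $\delta>0$. Otherwise the mistakes grow linearly at some fixed dimension and margin. For the squared hinge loss we find the worst case for every ratio $\rho=\lambda_2/\lambda_1$. At margin $\gamma$ and unrestricted dimension it is $\Theta(\gamma^{-2})$ for $\rho<2$ and $\Theta(\gamma^{-4})$ for $\rho=2$. For $\rho>2$, at fixed margin and dimension $d\ge2$, it is $\Theta(T^{\min\{1,(d-1)(\rho-2)/2\}})$ over $T$ rounds.

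**Keywords** Online learning · Mistake bounds · Lower bounds · Adaptive regularization

## 1 Introduction

A basic requirement on an online classifier is that it stop making mistakes on easy data. The Perceptron meets it: on examples in the unit ball with margin $\gamma$, it errs at most $\gamma^{-2}$ times (Novikoff 1962). Passive-aggressive algorithms also meet it, with either the hinge loss or its square, and for every value of their tradeoff parameter (Crammer et al. 2006).

Confidence weighted learning adds a covariance matrix that scales each update (Dredze et al. 2008). AROW (Crammer et al. 2009, 2013) updates the mean and covariance by minimizing an objective with a loss term, weighted by $\lambda_1$, and a confidence term, weighted by $\lambda_2$. Its authors allow general convex losses, and set $\lambda_1=\lambda_2$ for convenience. They prove a mistake bound for the squared hinge loss. They also derive a hinge loss version, and ask whether it has a bound (Crammer et al. 2013, Remark 7).

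We show that both the loss and the ratio of the weights are tightly constrained. This is visible on very easy data, in which the first feature is a fixed multiple of the label. Our results concern the full-covariance algorithm on bounded examples, in worst-case order, that some linear function fits exactly.

- With the hinge loss, any parameters and any sufficiently small fixed margin, one additional feature suffices to make AROW err on every round from some point on (Theorem 3).
- A convex margin loss $\varphi$ has a mistake bound exactly when $\lambda_1\varphi'(\delta)\ge\lambda_2\delta$ for all $\delta>0$ (Corollary 1). Among powers of the hinge loss, only the square qualifies.
- For the squared hinge loss the condition reads $\lambda_2\le2\lambda_1$. We give matching upper and lower bounds below, at and above this threshold (Theorems 1, 2 and 5).

The lower bounds share one mechanism. Suppose that a new feature appears $n$ times with magnitude about $n^{-1/2}$. The confidence in its weight changes by a constant factor, but the weight moves by about $\sqrt n$ times the current error. The feature then appears at full magnitude, and the learner must correct this weight while its learning rate decays. If the loss pushes too weakly, the correction is slow, and the adversary repeats the maneuver on a larger scale.

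Section 2 fixes the setting, and Sect. 3 describes the update for a general loss. Section 4 proves the upper bounds and Sect. 5 the lower bounds. Earlier work is discussed in Sect. 6, and Sect. 7 concludes.

## 2 Online classification with AROW

On round $t$ the learner receives a nonzero $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, predicts with $\mu_{t-1}$, and sees $y_t\in\{-1,+1\}$. We write $z_t=y_tx_t$ and call $\ell_t=1-\mu_{t-1}\cdot z_t$ the *residual*. As in Crammer et al. (2013), round $t$ is a mistake if $\ell_t\ge1$. Everything depends on the $z_t$ alone, so the labels in our constructions can be chosen freely.

A *margin loss* is a convex function $\varphi:\mathbb R\to[0,\infty)$ whose zero set is $(-\infty,0]$. A *learner* is a margin loss together with $\lambda_1,\lambda_2>0$. It starts from $\mu_0=0$ and $\Sigma_0=I$. It does nothing when $\ell_t\le0$, and otherwise moves to the minimizer of

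$$
\mathrm D_{\rm KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(\mu_{t-1},\Sigma_{t-1})\big)+\lambda_1\varphi(1-\mu\cdot z_t)+\lambda_2x_t^\top\Sigma x_t .
$$

Let $r=1/(2\lambda_2)$. Let $\mathcal A$ be the set of rounds with an update, $M$ the number of mistakes, $U=|\mathcal A|-M$, and $X=\sum_{t\in\mathcal A}x_tx_t^\top$. For the squared hinge loss $\varphi(\delta)=\delta_+^2$ with $\lambda_1=\lambda_2$, Crammer et al. (2013, Theorem 1) prove that for every $u$,

$$
M\le\sum_{t\in\mathcal A}(1-u\cdot z_t)_+ +\sqrt{r\|u\|^2+u^\top Xu}\,\sqrt{\log\det(I+X/r)+U}-U. \tag{1}
$$

A sequence is *$\gamma$-exact* if some $u$ with $\|u\|\le1/\gamma$ satisfies $u\cdot x_t=y_t$ for all $t$. Such a sequence is separable with margin $\gamma$. We write $M^*(d,\gamma,T)$ for the largest number of mistakes on a $\gamma$-exact sequence of length $T$ in $\mathbb R^d$.

Hidden constants may depend on the learner. In statements about growth in $T$ they may also depend on $d$ and $\gamma$. Learners are deterministic, so a sequence that we build adaptively can be fixed in advance.

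## 3 Adaptive regularization with a general loss

Put $\psi=r\lambda_1\varphi$ and $A_t=r\Sigma_t^{-1}$, so that $A_0=rI$. On an update, $\mu_t$ minimizes $\frac12(\mu-\mu_{t-1})^\top A_{t-1}(\mu-\mu_{t-1})+\psi(1-\mu\cdot z_t)$. With $\chi_t=z_t^\top A_{t-1}^{-1}z_t\le1/r$, the optimality conditions are

$$
\mu_t=\mu_{t-1}+g_tA_{t-1}^{-1}z_t,\qquad A_t=A_{t-1}+z_tz_t^\top,
$$

$$
\ell_t=\delta_t+g_t\chi_t,\qquad g_t\in\partial\psi(\delta_t). \tag{2}
$$

Here $\delta_t$ is the residual after the update. Equation (2) defines a proximal map, so its solution $(\delta_t,g_t)$ is unique and continuous in $(\ell_t,\chi_t)$. When $\ell_t>0$ we have $g_t>0$ and $\delta_t\ge0$.

Throughout, $\varphi'$ and $\psi'$ denote left derivatives. Our results depend on two numbers in $[0,\infty]$:

$$
\rho=\sup_{\delta>0}\frac{\delta}{\psi'(\delta)},\qquad \rho_\infty=\liminf_{\delta\to\infty}\frac{\delta}{\psi'(\delta)}.
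$$

In particular $g_t\ge\delta_t/\rho$. For the squared hinge loss, $g_t=\delta_t/\rho$ and $\rho=\rho_\infty=\lambda_2/\lambda_1$. For the hinge loss, $\rho=\rho_\infty=\infty$.

We track the *state* $(f,A)$, where $f=u-\mu$. On an exact sequence the residual of $z$ is $f\cdot z$. The *precision* of a vector $w$ is $\omega_A(w)=1/(w^\top A^{-1}w)$. A *step along $w$*, with weight $\tau\in(0,1]$ and force $h\ge0$, is the map

$$
f'=f-h\tau A^{-1}w,\qquad A'=A+\tau ww^\top .
$$

An update is a step along $z_t$ with weight $1$ and force $g_t$.

**Lemma 1** *Let $n$ steps along the same $w$ lead from $(f_0,A_0)$ to $(f_n,A_n)$. Write $R_i=f_i\cdot w$ and $\omega_i=\omega_{A_i}(w)$.*

(a) *We have $\omega_i=\omega_{i-1}+\tau_i$ and $R_i=R_{i-1}-h_i\tau_i/\omega_{i-1}$. Moreover,*
$$f_n=f_0-(R_0-R_n)\,\omega_0A_0^{-1}w,\qquad A_n\preceq(\omega_n/\omega_0)A_0 .$$

(b) *If $h_i\ge h_*\ge0$ for all $i$, then $R_0-R_n\ge h_*\log(\omega_n/\omega_0)$.*

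(c) *If $\sigma>0$ and $h_i\le R_i/\sigma$ for all $i$, then $R_n^\sigma\ge e^{-1/\omega_0}R_0^\sigma\,\omega_0/\omega_n$.*

*Proof* The Sherman–Morrison formula gives $A_i^{-1}w=A_{i-1}^{-1}w/(1+\tau_i/\omega_{i-1})$. Hence $\omega_i=\omega_{i-1}+\tau_i$, and $\omega_iA_i^{-1}w$ does not depend on $i$. This gives the identities in (a). The matrix inequality follows from $\omega_0ww^\top\preceq A_0$, which is Cauchy–Schwarz.

For the other parts, $\tau_i\le1$ gives

$$
\log\frac{\omega_i}{\omega_{i-1}}\le\frac{\tau_i}{\omega_{i-1}}\le\log\frac{\omega_i}{\omega_{i-1}}+\frac1{\omega_{i-1}}-\frac1{\omega_i}.
$$

The left inequality proves (b). The right one, together with $R_{i-1}\le R_i\exp(\tau_i/(\sigma\omega_{i-1}))$, proves (c). □

## 4 Analysis

We first establish the range in which mistake bounds hold.

**Theorem 1** *Every learner satisfies the following.*

(i) *If $\rho<2$, let $b=\min\{1,2/\rho-1\}$. For any sequence and any $u$, with $\xi_t=1-u\cdot z_t$,*
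$$M\le\Big(\frac2b+\frac1r\Big)\Big(r\|u\|^2+\sum_{t\in\mathcal A}\big(\xi_t^2/b+2\psi(\xi_t)\big)\Big).$$

(ii) *If $\rho\le2$, then $M^*(d,\gamma,T)\le(1+2r)^2\gamma^{-4}$.*

(iii) *If $2<\rho<\infty$, let $a=1-2/\rho$ and $\beta=(d-1)(\rho-2)/2$. Then*
$$M^*(d,\gamma,T)\le1+2(1+r/a)\,\gamma^{-\rho}(1+T/r)^{\beta}.$$

*Remark 1* Part (i) needs no separability. On $\gamma$-exact data it gives $O(\gamma^{-2})$ mistakes. This order is attained by $\lfloor\gamma^{-2}\rfloor$ orthonormal examples, each of which has residual $1$.

The proof uses a standard identity.

**Lemma 2** *Let $V=f^\top Af$. A step along $w$, with $R'=f'\cdot w$, changes $V$ by*
$$\tau(R'^2-2hR')-h^2\tau^2\,w^\top A^{-1}w.$$

*Proof* Substituting $f=f'+h\tau A^{-1}w$ gives $V=f'^\top Af'+2h\tau R'+h^2\tau^2w^\top A^{-1}w$. The new value is $f'^\top Af'+\tau R'^2$. □

*Proof of Theorem 1* By Lemma 2, on an update,

$$
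V_t-V_{t-1}=(\delta_t-\xi_t)^2-2g_t(\delta_t-\xi_t)-g_t^2\chi_t. \tag{3}
$$

On a mistake, Eq. (2) and Cauchy–Schwarz give, for every $c>0$,

$$
1\le(\delta_t+g_t\chi_t)^2\le(c\,\delta_t^2+g_t^2\chi_t)(1/c+1/r). \tag{4}
$$

(i) Drop the index $t$ and put $\kappa=(1+b)/2$, so that $g\ge\kappa\delta$. We claim that $(g-\kappa\delta)(\xi-\delta)\le\psi(\xi)$. If $\xi\le\delta$, the left side is nonpositive. Otherwise it is at most $g(\xi-\delta)\le\psi(\xi)-\psi(\delta)$. Therefore Eq. (3) is at most

$$
-b\delta^2-(1-b)\delta\xi+\xi^2+2\psi(\xi)-g^2\chi\;\le\;-\big(\tfrac b2\delta^2+g^2\chi\big)+\xi^2/b+2\psi(\xi).
$$

Sum over $\mathcal A$, and use $V_T\ge0$ and Eq. (4) with $c=b/2$.

(ii) Now $\xi_t=0$ and $\delta_t\le2g_t$, so each update lowers $V$ by at least $g_t^2\chi_t$. On a mistake, Eq. (2) gives $g_t\ge1/(2+1/r)$, and $1\le\ell_t^2\le V_{t-1}\chi_t$ gives $\chi_t\ge1/V_0$. Hence $M\le(2+1/r)^2V_0^2$, where $V_0\le r/\gamma^2$.

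(iii) Let $P_t=V_0+a\sum\delta_s^2$, with sums over the updates up to round $t$. Equation (3) gives $V_t+\sum g_s^2\chi_s\le P_t$. On an update,

$$
\delta_t^2=(f_t\cdot z_t)^2\le V_t\,z_t^\top A_t^{-1}z_t\le P_t\frac{\chi_t}{1+\chi_t}.
$$

By Bernoulli's inequality, $P_{t-1}\ge P_t\big(1-a\frac{\chi_t}{1+\chi_t}\big)\ge P_t(1+\chi_t)^{-a}$. Since $\det A_t=(1+\chi_t)\det A_{t-1}$, we get $P_t\le V_0\det(A_t/r)^a$.

Let round $t+1$ be the last mistake. Then $\|f_t\|\ge1$, so the least eigenvalue of $A_t$ is at most $V_t\le P_t$. The other eigenvalues are at most $r+T$. Thus

$$
P_t/r\le\gamma^{-2}(P_t/r)^a(1+T/r)^{a(d-1)},
$$

that is, $P_t\le r\gamma^{-\rho}(1+T/r)^\beta$. Finally, Eq. (4) with $c=a$ gives $M-1\le2P_t(1/a+1/r)$. □

## 5 Lower bounds

In every construction the first coordinate of $z_t$ equals $\gamma$, and $u=e_1/\gamma$.

### 5.1 The squared hinge loss

The exponent in Theorem 1(iii) is exact.

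**Theorem 2** *Consider the squared hinge loss with $\rho=\lambda_2/\lambda_1>2$. Let $d\ge2$, $0<\gamma<1$ and $\beta=(d-1)(\rho-2)/2$. Then $M^*(d,\gamma,T)=\Theta(T^{\min\{1,\beta\}})$. If $\beta>1$, then $M^*(d,\gamma,T)\ge T-O(T^{1/\beta})$.*

*Remark 2* The margin may be arbitrarily close to $1$. For example, with $\lambda_2=3\lambda_1$ and any $\gamma<1$, the worst case has order $\sqrt T$ with two features and order $T$ with three. With four features the fraction of mistakes tends to one.

*Proof* The upper bound is Theorem 1(iii). For the lower bound, let $\theta=\sqrt{(1-\gamma^2)/(d-1)}$, and let $n$ be large enough that $\eta=\sqrt{r/n}\le\theta$. Define

$$
p_1=\gamma e_1,\qquad q_j=p_j+\eta e_{j+1},\qquad p_{j+1}=p_j-\theta e_{j+1}\qquad(1\le j<d).
$$

All these points have norm at most $1$. Present $p_1,q_1,\dots,p_{d-1},q_{d-1}$ in this order, each $n$ times in a row, and then repeat $p_d$.

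Below, $c$ denotes varying positive constants that do not depend on $n$ or $k$. All precisions are at least $r$. By Lemma 1(c), presenting a point $k\ge1$ times therefore multiplies a positive residual by at least $ck^{-1/\rho}$.

Let $Q_j$ be the residual of $p_j$ when it first appears, so $Q_1=1$. Suppose $Q_j>0$. After its block, $p_j$ has residual $R\ge cn^{-1/\rho}Q_j$ and precision at least $n$. Coordinate $j+1$ is still unused. Hence $q_j$ also has residual $R$, and

$$
1/\omega(q_j)=1/\omega(p_j)+1/n,\qquad\text{so}\qquad n/2\le\omega(q_j)\le n.
$$

Each presentation of $q_j$ divides its residual by at least $1+1/(2\rho n)$. Over the block the residual falls by at least $R/(2\rho+1)$, and it stays positive. Lemma 1(a) shows that afterwards

$$
f\cdot e_{j+1}\le-\frac{R}{2\rho+1}\cdot\frac n2\cdot\frac\eta r=-cR\sqrt n .
$$

Consequently $Q_{j+1}=f\cdot q_j-(\theta+\eta)f\cdot e_{j+1}\ge cn^{1/2-1/\rho}Q_j$, and so $Q_d\ge cn^{\beta/\rho}$.

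After $k$ presentations of $p_d$, its residual is at least $c(n^\beta/k)^{1/\rho}$. The first $cn^\beta$ presentations are thus all mistakes. If $\beta\le1$, take $n=\lfloor T/(4d)\rfloor$. If $\beta>1$, take $n$ to be a large constant times $T^{1/\beta}$. □

### 5.2 The hinge loss

The preceding construction uses each coordinate once. To make the learner err forever, we must reuse them.

**Theorem 3** *Let $d\ge2$ and $\rho_\infty>2d/(d-1)$. For every sufficiently small $\gamma>0$ there is an infinite $\gamma$-exact sequence in $\mathbb R^d$ on which $y_t\,\mu_{t-1}\cdot x_t\le-1$ on every round after the first $O(\gamma^{-2})$. The threshold for $\gamma$ and the hidden constant depend only on the learner and $d$. In particular, the conclusion holds with $d=2$ for the hinge loss and all $\lambda_1,\lambda_2>0$.*

*Remark 3* On the first $T$ rounds of this sequence, $u$ has zero loss, $U=O(1)$, $u^\top Xu\le T$ and $\log\det(I+X/r)=O(\log T)$. The right side of Eq. (1) is $O(\sqrt{T\log T})$, whereas $M=T-O(1)$. So Eq. (1) fails for the hinge loss, whatever constants are inserted in it. So does every bound that is sublinear on exactly fitted data.

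*Remark 4* The theorem applies with $d=2$ to every Lipschitz margin loss, including Huber-type smoothings of the hinge, and to $\delta_+^p$ for $1\le p<2$.

*Remark 5* Some restriction on $\gamma$ is necessary. Take the hinge loss with $\lambda_1=\lambda_2$ and $\gamma^2\ge8r$, so that $V_0\le1/8$. Suppose $V_{t-1}\le1/8$. If $\delta_t>0$, then $g_t=1/2$ and $\delta_t^2\le\ell_t^2\le\chi_t/8$, so Eq. (3) is at most $-\ell_t/4$. If $\delta_t=0$, it is at most $-r\ell_t^2$. The number of mistakes is therefore finite.

We isolate the construction as a game, which we use again in Sect. 5.3. Fix $m\ge2$, positive numbers $r,H,h_*$, and $\sigma>2m/(m-1)$. Let

$$
W=\{w\in\mathbb R^m:\ w\cdot e_1=1,\ \|w-e_1\|\le1/2\}.
$$

In state $(f,A)$, a *move* is a vector $w\in W$ with $f\cdot w\ge H$. An opponent answers with any step along $w$ whose force satisfies

$$
h_*\le h\le (f'\cdot w)/\sigma. \tag{5}
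$$

**Lemma 3** *There is a constant $K=K(m,r,H,h_*,\sigma)$ with the following property. Suppose that $A\succeq rI$, and that some $p\in W$ with $\|p-e_1\|\le1/4$ satisfies $f\cdot p\ge(K\operatorname{Tr}A)^{1/\sigma}$. Then the player can keep moving forever, whatever the answers.*

*Proof* Constants $c_i$ depend only on $m,r,H,h_*,\sigma$. For $w\in W$ we have $1\le\|w\|^2\le2$, and so $r/2\le\omega_A(w)\le\operatorname{Tr}A$. Put $c_0=1+2/r$. A move along $w$ multiplies its precision by at most $c_0$, and divides $f\cdot w$ by at most $c_0$. Set

$$
H_1=c_0(H+3),\qquad \nu=\sigma/2-1,\qquad \varepsilon_k=2^{-k-2}.
$$

The assumption on $\sigma$ says that $(m-1)\nu>1$.

Play proceeds in stages $k=1,2,\dots$, whose *active coordinate* $j$ cycles through $2,\dots,m$. Stage $k$ starts with a point $p_k$ satisfying $f\cdot p_k\ge H_1$. We take $p_1=p$, which qualifies for large $K$. Let $N_k$ be the trace of the matrix at the start of stage $k$. If any phase below lasts forever we are done, so assume that each one ends.

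*First phase.* Play $p_k$ as long as $f\cdot p_k\ge H_1$. At the end, $H+3\le f\cdot p_k<H_1$. Let $A$ be the matrix at that time, and define

$$
\omega_k=\omega_A(p_k),\qquad L_k=\omega_k/N_k,\qquad s=e_j^\top A^{-1}e_j,\qquad Y_k=\varepsilon_k^2\,s\,\omega_k .
$$

If the phase began with $f\cdot p_k=R$ and precision $\omega$, then Lemma 1(c) gives

$$
\omega_k\ge c_1R^\sigma\omega,\qquad c_1=e^{-2/r}H_1^{-\sigma}. \tag{6}
$$

Call the stage *good* if $L_k\ge1$ and $Y_k\ge H_1^2$. We describe how to finish a good stage, and then show that all stages are good.

*Second phase.* Let $v=e_j/\sqrt{s\omega_k}$ and $q=p_k+v$. Note that $\|v\|=\varepsilon_k/\sqrt{Y_k}\le\varepsilon_k$. Play $q$ as long as $|f\cdot v|<1$.

The scaling of $v$ gives $(p_k-v)^\top A^{-1}q=0$. By Lemma 1(a), $f\cdot(p_k-v)$ is constant during the phase. If the phase is nonempty, this constant exceeds $H+2$. Since

$$
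f\cdot q=f\cdot(p_k-v)+2f\cdot v,
$$

we have $f\cdot q>H$ before every move, as required. The same identity shows that $f\cdot q$ has fallen by less than $4$ before the last move. By Lemma 1(a,b), the final matrix $A'$ satisfies

$$
A\preceq A'\preceq c_2A,\qquad c_2=c_0e^{4/h_*}.
$$

At the end, $|f\cdot v|\ge1$ and $f\cdot p_k>0$. The latter is clear if the phase is empty. Otherwise $f\cdot v$ has decreased to at most $-1$, while $f\cdot q>0$ by Eq. (5).

*The next point.* Put $p_{k+1}=p_k\pm\varepsilon_ke_j$, with the sign of $f\cdot e_j$. All points used lie in $W$, because $\sum_k\varepsilon_k=1/4$. We have $f\cdot p_{k+1}\ge\sqrt{Y_k}\ge H_1$, so the next stage can start. The triangle inequality gives

$$
\omega_{A'}(p_{k+1})\ge\big(\omega_k^{-1/2}+\varepsilon_k\sqrt s\big)^{-2}\ge\frac{\omega_k}{4Y_k}.
$$

By Eq. (6), $\omega_{k+1}\ge(c_1/4)Y_k^\nu\omega_k$. Also $\omega_k\le N_{k+1}\le c_2(N_k+2\omega_k)\le3c_2\omega_k$. Hence

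$$
L_{k+1}\ge c_3Y_k^{\nu}. \tag{7}
$$

*A lower bound on $Y_k$.* Suppose that the stages before $k$ are good, and let $k'=\max\{1,k-m+2\}$. Coordinate $j$ was not active in stages $k',\dots,k-1$. So every move from the start of stage $k'$ through the first phase of stage $k$ is orthogonal to

$$
\pi=e_j-(p_k\cdot e_j)e_1 .
$$

It follows that $\pi^\top A\pi\le2N_{k'}$. By Cauchy–Schwarz, $1=(\pi\cdot e_j)^2\le2N_{k'}s$. Using $N_{i+1}\ge L_iN_i$, we obtain

$$
Y_k\ge\tfrac12\varepsilon_k^2\,L_{k'}L_{k'+1}\cdots L_k . \tag{8}
$$

*All stages are good.* Choose $B\ge4$ with $B^{(m-1)\nu-1}\ge4^\nu$. We show by induction that every stage $k$ is good and that $L_k\ge\Lambda B^k$, for a suitable $\Lambda\ge1$.

Let $k\ge m-1$. Suppose that the earlier stages are good and that $L_i\ge\Lambda B^i$ for $i\le k$. The product in Eq. (8) has $m-1$ factors, so

$$
Y_k\ge c_4\Lambda^{m-1}(B^{m-1}/4)^k .
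$$

For large $\Lambda$ this makes stage $k$ good, and Eq. (7) gives

$$
L_{k+1}\ge c_3c_4^\nu\Lambda^{(m-1)\nu}B^k\ge\Lambda B^{k+1}.
$$

The required size of $\Lambda$ does not depend on $k$. Fix such a $\Lambda$.

For the base case, Eq. (6) gives $L_1\ge c_1Kr/2$. For $k\le m-2$ we have $k'=1$, so Eq. (8) gives $Y_k\ge\varepsilon_k^2L_1/2$ as long as $L_2,\dots,L_k\ge1$. Applying Eq. (7) successively, the lower bounds on $Y_1,\dots,Y_{m-2}$ and $L_1,\dots,L_{m-1}$ all tend to infinity with $K$. A large $K$ therefore starts the induction. □

From now on we use *normalized coordinates*. With $S=\operatorname{diag}(\gamma,1,\dots,1)$, replace $z,f,A$ by $S^{-1}z$, $Sf$, $S^{-1}AS^{-1}$. This preserves residuals, precisions and the form of the update. The initial state becomes

$$
f=e_1,\qquad A=\operatorname{diag}(r/\gamma^2,r,\dots,r)\succeq rI.
$$

For $\gamma\le1/2$, every sequence in $W\subset\mathbb R^d$ corresponds to a $\gamma$-exact sequence.

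The point $w_0=e_1-\gamma e_2$ has initial residual $1$ and precision $r/(2\gamma^2)$. If we repeat it and its residual falls by $\Delta\le1$, Lemma 1(a) gives

$$
f=\Big(1-\frac\Delta2\Big)e_1+\frac{\Delta}{2\gamma}e_2. \tag{9}
$$

*Proof of Theorem 3* Choose $\sigma$ with $2d/(d-1)<\sigma<\rho_\infty$. Choose $H_0\ge2$ so that, for all $\delta\ge H_0$, every subgradient of $\psi$ at $\delta$ is at most $\delta/\sigma$. Put $H=(1+2/r)H_0$ and $h_*=\psi'(H_0)$.

If $w\in W$ has residual $\ell\ge H$, its update has $\delta\ge H_0$. Indeed, otherwise $g\le H_0/\sigma$, and $\ell=\delta+g\chi<H$ because $\chi\le2/r$. So the learner's updates satisfy Eq. (5), and the learner is an opponent in the game with $m=d$.

Present $w_0$ until $\Delta\ge1/2$. Every force but the last is at least $\psi'(1/2)>0$. By Lemma 1(b) this takes $O(\gamma^{-2})$ rounds, and afterwards $\operatorname{Tr}A=O(\gamma^{-2})$. For $p=e_1+e_2/4$, Eq. (9) gives $f\cdot p\ge1/(16\gamma)$. Since $\sigma>2$, Lemma 3 applies when $\gamma$ is small. Every later round has residual at least $H\ge2$. □

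### 5.3 General margin losses

A loss may violate $\psi'(\delta)\ge\delta/2$ only on a short interval, possibly one that contains no residual of a mistake. Such a violation is still enough to force linearly many mistakes.

**Theorem 4** *Let $d\ge3$ and $\rho>2(d-1)/(d-2)$. For every sufficiently small $\gamma>0$, depending on the learner and $d$, we have $M^*(d,\gamma,T)=\Omega(T)$.*

Any $\rho>2$ meets the hypothesis for large $d$. Together with Theorem 1(ii), this gives our characterization.

**Corollary 1** *For any learner, the following are equivalent.*

1. *$\lambda_1\varphi'(\delta)\ge\lambda_2\delta$ for all $\delta>0$; that is, $\rho\le2$.*
2. *$M^*(d,\gamma,T)$ is bounded by a function of $\gamma$ alone.*
3. *$M^*(d,\gamma,T)=o(T)$ for every fixed $d$ and $\gamma$.*

The proof rescales each move of the game so that the update lands exactly on a violating value of $\delta$. The first coordinate cannot be rescaled, so we play in the other $m=d-1$ coordinates, with basis $\tilde e_1,\dots,\tilde e_m$. In normalized coordinates write

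$$
A=\begin{pmatrix}n&n\bar s^\top\\ n\bar s&C+n\bar s\bar s^\top\end{pmatrix},\qquad f=(f\cdot e_1,\tilde f),\qquad\bar\ell=f\cdot(1,\bar s).
$$

The next two lemmas are proved in the Appendix.

**Lemma 4** *The point $(1,\bar s+v)$ has residual $\bar\ell+\tilde f\cdot v$ and $\chi=1/n+v^\top C^{-1}v$. An update on it, with values $(\delta,g)$ in Eq. (2), gives*

$$
n'=n+1,\qquad \bar s'=\bar s+\frac v{n+1},\qquad(n+1)\bar\ell'=n\bar\ell+\delta-g,
$$

$$
\tilde f'=\tilde f-gC^{-1}v,\qquad C'=C+\frac n{n+1}vv^\top .
$$

*In particular $C\succeq rI$ at all times.*

**Lemma 5** *Fix $\gamma\le1/4$. For each $n_0$ there is a sequence of $n_0$ points of $W$ after which $n\ge n_0$ and, as $n_0\to\infty$,*

$$
\bar\ell\to0,\qquad\bar s\to-\gamma\tilde e_1,\qquad\tilde f\to\frac{\tilde e_1}{2\gamma},\qquad C\to rI+r\tilde e_1\tilde e_1^\top .
$$

*Proof of Theorem 4* Choose $\delta_0>0$ and $\sigma$ such that $2m/(m-1)<\sigma<\delta_0/g_0$, where $g_0=\psi'(\delta_0)$. Choose $0<\eta\le\min\{1,\delta_0/2\}$ with $\sigma g_0<\delta_0-\eta$, and put $\alpha=\eta/(4\delta_0)\le1/8$. We take $H$ large, then $\gamma$ small, then $T$ large. Let $n_0=\lfloor T/2\rfloor$ and $n_1=\lfloor\alpha n_0\rfloor$.

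*Preparation.* Present the sequence of Lemma 5. Afterwards,

$$
|\bar\ell|\le\eta/4,\qquad\|\bar s\|\le1/8,\qquad\tilde f\cdot\tilde e_1\ge1/(4\gamma),\qquad\operatorname{Tr}C\le(m+2)r.
$$

From now on also $g_0/n\le\eta/2$ and $\sigma g_0(1+1/n)\le\delta_0-\eta$. For small $\gamma$, the state $(\tilde f,C)$ meets the hypothesis of Lemma 3 with $p=\tilde e_1$ and $h_*=g_0$.

*Simulating the game.* We carry out $n_1$ moves, maintaining $|\bar\ell|\le\eta/2$ and $\|\bar s\|\le1/4$. Let $w$ be the next move, and put

$$
D=\delta_0-\bar\ell+g_0/n\in[\delta_0-\eta,\ \delta_0+\eta].
$$

Consider the equation

$$
\theta\,\tilde f\cdot w-g_0\theta^2w^\top C^{-1}w=D. \tag{10}
$$

Its left side vanishes at $\theta=0$. At $\theta=2D/(\tilde f\cdot w)$ it is at least $2D-8g_0D^2/(rH^2)\ge D$. So there is a solution $0<\theta\le4\delta_0/H\le1$.

Present $(1,\bar s+v)$ with $v=\theta w$. Here $\|v\|^2\le32\delta_0^2/H^2\le1/16$, so the point is admissible. By Lemma 4 and Eq. (10), its residual is $\delta_0+g_0\chi$. Uniqueness in Eq. (2) shows that the update has $(\delta,g)=(\delta_0,g_0)$.

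On $(\tilde f,C)$ this update is a step along $w$ with

$$
\tau=\frac{n\theta^2}{n+1},\qquad h=\frac{g_0(1+1/n)}\theta,\qquad\tilde f'\cdot w=\frac D\theta .
$$

These values satisfy Eq. (5), so Lemma 3 supplies the next move. Since $0<\delta_0-g_0<\delta_0$, the $n_1$ rounds increase $|\bar\ell|$ by at most $\alpha\delta_0=\eta/4$. They increase $\|\bar s\|$ by at most $\alpha/4$. Both invariants hold.

By Lemma 2, each of these rounds increases $\tilde V=\tilde f^\top C\tilde f$ by at least

$$
\Big(1-\frac2\sigma\Big)\frac{nD^2}{n+1}-\frac{g_0^2\|v\|^2}r\;\ge\;c:=\Big(1-\frac2\sigma\Big)\frac{\delta_0^2}{16},
$$

for large $H$. At the end we therefore have $\tilde V\ge cn_1$. For large $H$ and $T$ we also have

$$
\operatorname{Tr}C\le(m+2)r+32\delta_0^2n_1/H^2\le\tilde V/144.
$$

*Forcing mistakes.* Let $v=3C\tilde f/\tilde V$. Then $\|v\|^2\le9\operatorname{Tr}C/\tilde V\le1/16$, $\tilde f\cdot v=3$ and $v^\top C^{-1}v=9/\tilde V$. The point $(1,\bar s+v)$ has residual in $[5/2,7/2]$ and $\chi=O(1/T)$.

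Repeat this fixed point on the remaining rounds, of which there are at least $T/4$. Each round lowers its residual by at most $\psi'(4)\chi=O(1/T)$. The residual thus exceeds $1$ for $\Omega(T)$ rounds. □

### 5.4 The critical ratio

At the threshold a mistake bound survives, but its order is the square of the Perceptron's.

**Theorem 5** *For the squared hinge loss with $\lambda_2=2\lambda_1$, we have $\sup_{d,T}M^*(d,\gamma,T)=\Theta(\gamma^{-4})$ as $\gamma\to0$. The lower bound holds in dimension $O(\gamma^{-2})$.*

*Proof* The upper bound is Theorem 1(ii). For the lower bound, let $\gamma<1/64$. Consider the limit of Lemma 4 as $n\to\infty$ and $\bar\ell\to0$:

$$
\tilde f'=\tilde f-\tfrac12(\tilde f'\cdot v)\,C^{-1}v,\qquad C'=C+vv^\top. \tag{11}
$$

Start it from the limit state of Lemma 5. There $V=\tilde f^\top C\tilde f$ equals $V_*=r/(2\gamma^2)$.

Take any finite list of vectors $v$ with $\|v\|\le1/4$ and with $\tilde f\cdot v>0$ at each step of Eq. (11). After the sequence of Lemma 5, present the corresponding points $(1,\bar s+v)$. By continuity, for large $n_0$ the learner errs at every step where Eq. (11) has $\tilde f\cdot v>1$. It suffices to work with Eq. (11).

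Let $w$ have $R=\tilde f\cdot w>0$ and precision $\omega=\omega_C(w)$, and let $\zeta>0$. Present $\sqrt{\zeta/N}\,w$ a total of $N$ times. These are steps along $w$ of weight $\zeta/N$, with force equal to half the new value of $\tilde f\cdot w$. As $N\to\infty$, Lemmas 1(a) and 2 show that the state converges, locally uniformly in the starting state, to one with

$$
\tilde f'\cdot w=R\sqrt{\frac\omega{\omega+\zeta}},\qquad V'=V,\qquad C'\tilde f'=C\tilde f+R\big(\sqrt{\omega(\omega+\zeta)}-\omega\big)w .
$$

Call this limit a *glide*. By the choice of $\zeta$, a glide can add any positive multiple of $w$ to $C\tilde f$. Finitely many glides can be replaced by actual steps, with $N$ large, while preserving all strict inequalities.

Let $m=\lfloor V_*/2\rfloor+1$. We run one stage for each coordinate $j=2,\dots,m$, which is unused when its stage begins. We maintain $V\ge V_*/2>1024r$.

1. Glide along $w=C\tilde f/\sqrt V-\sqrt r\,\tilde e_j$ until $\tilde f\cdot w$ is halved. Here $R=\sqrt V$ and $\omega=1/2$. By Lemma 1(a), afterwards $\tilde f\cdot\tilde e_j=\frac14\sqrt{V/r}>8$.
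2. The vector $w=(V/8)\tilde e_j-C\tilde f$ now has $\tilde f\cdot w>0$. Glide along it until $C\tilde f=(V/8)\tilde e_j$. As $V$ is unchanged, $\tilde f\cdot\tilde e_j=8$ and $\tilde e_j^\top C^{-1}\tilde e_j=64/V$.
3. Present $v=\tilde e_j/4$ a total of $\lfloor V/4\rfloor$ times, where $V$ is the value at the start of the stage. The residual starts at $2$, and $\chi\le4/V$ throughout. So the residual stays above $2e^{-1/2}>1$. By Lemma 2, the potential falls by at most $4/V$ per round, and by at most $1$ in total.

The invariant therefore holds for all $\lfloor V_*/2\rfloor$ stages. Each yields at least $\lfloor V_*/8\rfloor$ mistakes, for a total of $\Omega(\gamma^{-4})$. □

### 5.5 Discussion

Table 1 collects the consequences for powers of the hinge loss. Powers below two push too weakly on large residuals, and powers above two push too weakly on small ones. In both cases the covariance update is the same as for the square, so confidence can grow faster than the error is corrected.

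**Table 1** Worst-case mistakes on $\gamma$-exact sequences

| Loss | Parameters | Mistakes | Setting |
|---|---|---|---|
| $\delta_+^2$ | $\lambda_2<2\lambda_1$ | $\Theta(\gamma^{-2})$ | $d,T$ unrestricted |
| $\delta_+^2$ | $\lambda_2=2\lambda_1$ | $\Theta(\gamma^{-4})$ | $d,T$ unrestricted |
| $\delta_+^2$ | $\rho=\lambda_2/\lambda_1>2$ | $\Theta(T^{\min\{1,(d-1)(\rho-2)/2\}})$ | $d\ge2$, any $\gamma<1$ |
| $\delta_+^p$, $1\le p<2$ | any | $T-O(1)$ | $d=2$, small $\gamma$ |
| $\delta_+^p$, $p>2$ | any | $\Theta(T)$ | $d=3$, small $\gamma$ |

For a general loss with $2<\rho<\infty$, the mistakes are sublinear when $d<\rho/(\rho-2)$, and linear for small $\gamma$ when $d>1+\rho/(\rho-2)$. We leave the intermediate dimensions, of which there are at most two, undecided. Our results do not cover random orderings, or the diagonal approximation used in most of the experiments of Crammer et al. (2013).

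## 6 Related work

The closest results are upper bounds. Equation (1) extends the analysis of the second-order Perceptron (Cesa-Bianchi et al. 2005). Orabona and Crammer (2010) and Orabona et al. (2015) studied such algorithms through time-varying regularizers. The latter paper slightly sharpens the AROW bound and treats a diagonal variant. These bounds concern the squared hinge update with equal tradeoff parameters. Beygelzimer et al. (2017) interpolate between the hinge and squared hinge losses in measuring the competitor, for a different second-order algorithm. Soft confidence-weighted learning (Wang et al. 2012) has a hinge-type variant, but its covariance update differs from AROW's and is not covered here.

The sufficiency of a ratio below two has a classical counterpart in adaptive control. Landau's parameter adaptation algorithms add a multiple of $xx^\top$ to the inverse gain matrix, and their stability theory assumes that the multiple lies in $[0,2)$ (Landau et al. 2011, Chap. 3). For the squared loss that multiple is our $\rho$. Theorem 1(i) should be read as an adaptation of this stability result to margin losses. The quadratic potential of Lemma 2 and the use of determinants are standard as well; see, for example, Hazan et al. (2007). A threshold of one half on the gain is also familiar from scalar stochastic approximation (Chung 1954). We know of no earlier source for the lower bounds of Sect. 5 or for the exponent in Theorem 1(iii).

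Hazan et al. (2014) proved lower bounds for logistic regression that exploit the near-linearity of the loss. Those bounds apply to all proper learners and reflect the difficulty of the problem. Our sequences are easy for the Perceptron, and the failures come from the update rule.

## 7 Summary

We have characterized the margin losses and tradeoff parameters for which full-covariance AROW has a worst-case mistake bound on exactly fitted data. The condition is $\lambda_1\varphi'(\delta)\ge\lambda_2\delta$ for all $\delta>0$. When it holds with a constant factor to spare, a bound also holds for non-separable data. The hinge loss violates the condition for all parameters, and at small margins it can err forever with two features. For the squared hinge loss, the confidence weight can be raised to twice the loss weight and no further, and we have determined the order of the worst case for every ratio.

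## Appendix: Proofs of Lemmas 4 and 5

*Proof of Lemma 4* Let $E=\begin{pmatrix}1&0\\ \bar s&I\end{pmatrix}$. Then $A=E\operatorname{diag}(n,C)E^\top$, and the presented point is $w=E(1,v)$. Hence $A^{-1}w=E^{-\top}(1/n,\,C^{-1}v)$. This gives the formulas for $\chi$ and $\tilde f'$. It also shows that $f'\cdot(1,\bar s)=\bar\ell-g/n$.

The first column of $A'=A+ww^\top$ is

$$
(n+1)(1,\bar s')=n(1,\bar s)+w.
$$

This gives $n'$ and $\bar s'$, and its inner product with $f'$ gives $\bar\ell'$. Finally, $C'$ is the Schur complement of the first entry in

$$
E^{-1}A'E^{-\top}=\begin{pmatrix}n+1&v^\top\\ v&C+vv^\top\end{pmatrix},
$$

which is $C+\frac n{n+1}vv^\top$. Initially $C=rI$. □

*Proof of Lemma 5* First consider an idealized run that presents $w_0$ a total of $n_0$ times, and updates $A$ even when the residual is zero, with $g=0$. The residual is nonnegative and nonincreasing. It tends to zero, since otherwise the forces would be bounded below, contradicting Lemma 1(b). So $\Delta\to1$ in Eq. (9). Direct computation gives

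$$
n=\frac r{\gamma^2}+n_0,\qquad\bar s=-\frac{\gamma n_0}n\tilde e_1,\qquad C=rI+\frac{rn_0}n\tilde e_1\tilde e_1^\top,\qquad\bar\ell=1-\frac\Delta2-\frac{\Delta n_0}{2n}.
$$

These have the stated limits.

The actual learner skips rounds with zero residual. To prevent this, fix a small $\zeta>0$ and on each round present $w_0+\epsilon e_2$, with the least $\epsilon\ge0$ that makes the residual at least $\zeta$. On the first round $\epsilon=0$. On later rounds $\epsilon=(\zeta-f\cdot w_0)_+/(f\cdot e_2)$.

After the first round of the idealized run, $f\cdot e_2>0$ and $f\cdot w_0\ge0$. The solution of Eq. (2) is continuous, including at $\ell=0$. By induction over the $n_0$ rounds, every $\epsilon$ tends to zero with $\zeta$, and the actual run converges to the idealized one. Choosing $\zeta$ sufficiently small for each $n_0$ completes the proof. □
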